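# Two-stage stochastic matching and spanning tree problems: short proofs of APX-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier, Gourvès, Monnot and Spanjaard proved that the two-stage stochastic maximum matching and maximum spanning tree problems, with explicitly listed scenarios and nonnegative weights, are **APX**-complete. We give shorter proofs by reduction from bounded three-dimensional matching. Each reduction is analyzed by one count that holds for every feasible solution. For matchings, subdividing one edge per triple gives hardness in bipartite graphs of maximum degree 3 with two scenarios, and **NP**-hardness when the graph is also planar. For spanning trees, maximum degree 4 and three scenarios suffice. We also include a condensed proof of those authors' approximation guarantees.

*Key words:* Stochastic programming, Hardness of approximation, Matching, Maximum spanning tree

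## 1 Introduction

In a two-stage stochastic problem, part of a solution is fixed under known weights, and the rest is chosen after new weights have been drawn at random. Let $\Pi$ be a problem that asks for a feasible edge set of maximum weight in a simple graph $G=(V,E)$. Its feasible sets are called $\Pi$-solutions, and we assume that one exists.

An instance of the two-stage version $\tilde\Pi$ specifies first-stage weights $w_0$ and $r$ scenarios. Scenario $s$ has probability $p_s$ and weights $w_s$. A solution is a tuple $(E_0,E_1,\dots,E_r)$ of edge sets such that, for each $s\ge1$, the sets $E_0$ and $E_s$ are disjoint and their union is a $\Pi$-solution. The value to be maximized is

$$val(E_0,\dots,E_r)=w_0(E_0)+\sum_{s=1}^r p_s\,w_s(E_s).$$

We write $opt$ for its maximum. When the $\Pi$-solutions are the matchings, the problem is 2-Stage max Mat. When they are the spanning trees, it is 2-Stage max ST.

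All data are rational and nonnegative. The definition in [4] allows real weights, but the approximation analysis there also uses nonnegativity. Hardness of course persists when negative weights are allowed. For matchings, so does membership in **APX**: replace negative weights by 0, and drop the corresponding choices from the output.

### 1.1 Related work

Kong and Schaefer [7] introduced 2-Stage max Mat. They showed **NP**-hardness when $r$ is part of the input and gave a $1/2$-approximation.

Escoffier, Gourvès, Monnot and Spanjaard [4] established the result that we reprove: both problems are **APX**-complete. For spanning trees, they obtain this in maximum degree 4 (Theorem 1 and Remark 2 of [4]). For matchings, they obtain it in bipartite graphs of maximum degree 4 and in general graphs of maximum degree 3, with **NP**-hardness for the planar graphs of both classes (Theorems 3 and 4 and Corollary 1 of [4]). Their reductions start from independent set and spend one scenario per edge. They ask about the complexity for a constant number of scenarios.

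Zhou, Gu, Du and Sun [11] recently answered that question for matroids. Two scenarios are solvable in polynomial time, while three rule out a PTAS for graphic matroids unless **P** = **NP**.

Few scenarios are also known to cause hardness in other two-stage matching models. El Housni, Goyal, Hanguir and Stein [3] reduce three-dimensional matching to a robust minimum-cost problem, turning two of the coordinate sets into two scenarios. This is the closest precedent we know for our use of coordinates as scenarios. Katriel, Kenyon-Mathieu and Upfal [6] prove inapproximability when the costs, or the vertices to be matched, are uncertain. As we recall it, one of their reductions, from a bounded set cover problem, also needs only two scenarios.

### 1.2 Contribution and organization of the article

Section 2 states the source problem and two elementary claims. Section 3 proves all the hardness results of [4], with three scenarios for spanning trees and two for matchings.

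The simplification is that solutions never have to be put into a normal form. In [4], each of the two basic reductions uses three exchange arguments for this purpose. The degree bounds (4 for trees, 3 for matchings) then need modified constructions and further normalization. The proof in [11] adapts the tree construction of [4]. It subdivides the source graph, colors its edges, tracks the change in the independence number and normalizes the first stage.

Here each problem needs one construction and one count. The matching construction is bipartite, has maximum degree 3 and preserves planarity, so it replaces both matching reductions of [4]. It also answers the question of [4] for matchings with $r=2$, which to our knowledge was open. Our tree construction borrows the path with first-stage spokes from Remark 2 of [4].

Section 4 proves membership in **APX**, with the ratios of Theorems 6 and 7 of [4]. That section condenses the argument of [4] and claims no new idea. Section 5 concludes.

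## 2 Preliminary remarks

An instance of Max 3DM-3 consists of disjoint sets $X_1,X_2,X_3$ of *elements* and a set $T$ of $m\geq 1$ *triples* $t=\{t_1,t_2,t_3\}$, with $t_i\in X_i$. Every element lies in at least one and at most three triples. A *packing* is a set of pairwise disjoint triples. The goal is to find a packing of maximum size $\nu$. The *incidence graph* $H$ has the triples and the elements as vertices, and the edges $[t,t_i]$ for $t\in T$ and $i=1,2,3$.

Our hardness proofs start from two classical facts.

- Max 3DM-3 is **APX**-complete (Kann [5]; see also [1]).
- Deciding whether some packing covers all elements is **NP**-complete, even if $H$ is planar and every element lies in two or three triples (Dyer and Frieze [2]). This is used only for Corollary 3.

For $S\subseteq T$, let $N(S)$ be the set of elements covered by $S$.

**Claim 1.** *From any $S\subseteq T$, one can find in polynomial time a packing of size at least $|N(S)|-2|S|$.*

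Indeed, list $S$ in any order, and keep each triple that is disjoint from all earlier ones in the list. A kept triple covers three new elements, and any other triple covers at most two. So if $k$ triples are kept, then $|N(S)|\le 2|S|+k$.

**Claim 2.** *Suppose that a polynomial construction maps each instance of Max 3DM-3 to an instance of $\tilde\Pi$ and a number $C\le 6m$, so that:*

*(a) every packing $S$ gives a solution of value $C+|S|$;*

*(b) every solution gives, in polynomial time, a set $S\subseteq T$ with $val\le C+|N(S)|-2|S|$.*

*Then $opt=C+\nu$, and $\tilde\Pi$ is **APX**-hard on the instances constructed.*

By (b) and Claim 1, every solution gives a packing of size $k\ge val-C$. Together with (a), this shows that

$$opt=C+\nu\qquad\text{and}\qquad \nu-k\le opt-val .$$

A triple meets at most six others, so $\nu\ge m/7$ and hence $opt\le43\nu$. The construction is therefore an L-reduction [9] with constants 43 and 1.

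## 3 Computational complexity

Both problems belong to **APX** by Theorem 4, whose proof does not depend on this section. It remains to check (a) and (b) for each of them.

### 3.1 The case of spanning trees

**Theorem 1** *With nonnegative weights, 2-Stage max ST is **APX**-complete, even with three equally likely scenarios in graphs of maximum degree 4.*

PROOF. The instance is defined as follows.

- Add to $H$ a path $P$ through $m$ new vertices $u_t$, $t\in T$, and a *spoke* $[u_t,t]$ for each triple. The resulting graph is connected and its degrees are at most 4.
- In the first stage, spokes have weight 1.
- In scenario $s\in\{1,2,3\}$, of probability $1/3$, the $2m-1$ edges of $F_s=E(P)\cup\{[t,t_s]:t\in T\}$ have weight 3.
- All remaining weights are 0.

Thus scenario $s$ contributes $|E_s\cap F_s|$ to the value. Put $C=3(2m-1)$.

(a) Let $E_0$ consist of the spokes of a packing $S$. The set $F_s$ is the vertex-disjoint union of $P$ and of stars centered in $X_s$. Each star contains at most one triple of $S$, so $E_0\cup F_s$ is a forest. Extend it to a spanning tree $E_0\cup E_s$, for each $s$. The value is $|S|+C$.

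(b) Given any solution, let $S$ be the set of triples whose spokes are in $E_0$. Fix $s$ and put $n_s=|N(S)\cap X_s|$. The path $P$, the spokes of $S$ and the edges $[t,t_s]$ with $t\in S$ form a graph with $m+|S|+n_s$ vertices and $m-1+2|S|$ edges. The tree $E_0\cup E_s$ is acyclic, so it omits at least $|S|-n_s$ of these edges. It contains the spokes of $S$, so the omitted edges lie in $F_s$. Hence

$$val\le |S|+\sum_{s=1}^3\bigl(2m-1-|S|+n_s\bigr)=C+|N(S)|-2|S|.$$

Claim 2 completes the proof. □

### 3.2 The case of matchings

**Theorem 2** *2-Stage max Mat is **APX**-complete, even with two equally likely scenarios in bipartite graphs of maximum degree 3.*

PROOF. The instance is defined as follows (see Figure 1).

- For every triple $t$, subdivide the edge $[t,t_3]$ of $H$ by a new vertex $t'$. All degrees are at most 3. Every edge has exactly one end in $T\cup X_3$, so the graph is bipartite.
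- Set $p_1=p_2=1/2$ and, for every triple $t$,
$$w_0([t,t'])=w_1([t,t_1])=w_2([t,t_2])=w_1([t',t_3])=2.$$
- All remaining weights are 0.

```
 t_1 ---(1)---.
               t ---(0)--- t' ---(1)--- t_3
 t_2 ---(2)---'
```

Fig. 1. The edges of a triple. The label $(i)$ means that the edge has weight 2 under $w_i$, and 0 under the other two weight functions.

Put $C=2m$.

(a) For a packing $S$, take

$$E_0=\{[t,t']:t\notin S\},\quad E_1=\{[t,t_1],[t',t_3]:t\in S\},\quad E_2=\{[t,t_2]:t\in S\}.$$

Both $E_0\cup E_1$ and $E_0\cup E_2$ are matchings. The value is $2(m-|S|)+3|S|=C+|S|$.

(b) Given any solution, let $S=\{t\in T:[t,t']\notin E_0\}$. The first stage contributes $2(m-|S|)$.

An edge chosen with positive weight in a scenario contributes 1. It joins an element $x$ to $t$ or $t'$, for some triple $t\ni x$. It is adjacent to $[t,t']$, so $t\in S$ and $x\in N(S)$. Charge its contribution to $x$. The edges at $x$ all have their positive weight in the same scenario, and a matching contains at most one of them. So no element is charged twice, and

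$$val\le 2(m-|S|)+|N(S)|=C+|N(S)|-2|S|.$$

Claim 2 completes the proof. □

A subdivision of a planar graph is planar, and $opt=2m+\nu$. The theorem of Dyer and Frieze therefore gives:

**Corollary 3** *2-Stage max Mat is **NP**-hard, even with two equally likely scenarios in planar bipartite graphs of maximum degree 3.*

## 4 Approximation algorithms

Suppose that $\Pi$ is solvable in polynomial time, as maximum weight matching and maximum spanning tree are. Put $\bar w=\sum_{s=1}^r p_sw_s$. Algorithm `2StageApx` of [4] returns the better of the following two solutions.

1. $S^1$ uses one optimal $\Pi$-solution for the weights $w^1=\max(w_0,\bar w)$. An edge $e$ of it is taken in the first stage if $w_0(e)\ge\bar w(e)$, and in every scenario otherwise. Thus $val(S^1)$ is the largest $w^1$-weight of a $\Pi$-solution.
2. $S^2$ takes nothing in the first stage, and takes an optimal $\Pi$-solution for $w_s$ in scenario $s$.

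For the degree-dependent ratios only, we use the same two coloring theorems as [4]. The edges of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings [10], and into $\Delta$ matchings if the graph is bipartite [8].

**Theorem 4** ([4]) *With nonnegative weights, `2StageApx` returns a solution of value at least $\frac{k}{2k-1}\,opt$ for $k=r$. For 2-Stage max Mat in simple graphs of maximum degree $\Delta\ge1$, the same holds for $k=\Delta+1$, and for $k=\Delta$ if the graph is bipartite.*

PROOF. Let $(E_0^*,\dots,E_r^*)$ be optimal, with first-stage contribution $A$ and second-stage contribution $B$. Each $E_0^*\cup E_s^*$ is a $\Pi$-solution, so $val(S^2)\ge B$.

The number $B$ is the sum of the terms $p_sw_s(e)$ over $s\ge1$ and $e\in E_s^*$. Split these terms into $k$ groups, so that the edges of each group form a $\Pi$-solution together with $E_0^*$. For $k=r$, group by scenario. In the other two cases, group by a partition of $E$ into $k$ matchings. This is valid because no edge of any $E_s^*$ touches an edge of $E_0^*$.

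Some group has sum at least $B/k$. If $D$ is its edge set, then

$$val(S^1)\ge w^1(E_0^*\cup D)\ge w_0(E_0^*)+\bar w(D)\ge A+B/k.$$

Consequently,

$$opt=\Bigl(A+\frac Bk\Bigr)+\Bigl(1-\frac1k\Bigr)B\le\Bigl(2-\frac1k\Bigr)\max\{val(S^1),val(S^2)\}.\qquad\square$$

## 5 Concluding remarks

On our instances, both problems amount to maximizing $|N(S)|-2|S|$ over all sets $S$ of triples. This quantity already penalizes overlapping triples, which is why no exchange argument is needed.

A scenario can be duplicated and its probability split between the copies. Hence Theorem 1 holds for every fixed $r\ge3$, and Theorem 2 for every fixed $r\ge2$, with probabilities no longer required to be equal. Unless **P** = **NP**, these thresholds cannot be lowered. One scenario reduces to $\Pi$ with weights $\max(w_0,w_1)$ [4]. Two scenarios are polynomial for forests [11], and hence for spanning trees with nonnegative weights.
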